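\documentclass{article}
\usepackage[in]{fullpage}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[numbers]{natbib}
\usepackage{thmtools,thm-restate}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{edefinition}{Existing Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\Ent}{\mathbb{H}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\kl}{\mathrm{kl}}
\newcommand{\Bench}{\mathrm{Benchmark}}
\newcommand{\BC}{\Bench^{\mathrm{C}}}
\newcommand{\BP}{\Bench^{\mathrm{P}}}
\newcommand{\BF}{\Bench^{\mathrm{F}}}
\newcommand{\BPF}{\Bench^{\mathrm{PF}}}
\newcommand{\Minimax}{\mathrm{Minimax}}

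\title{The Hidden Predictability of Stationary Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the framework of Liu, Kuang, and Van Roy, a bandit is stationary when no agent can tell it apart from one with exchangeable rewards, and regret can be measured against an oracle that sees the past, or the future, rewards of all actions. We determine how much such an oracle can gain in a stationary bandit. With $K$ actions, rewards in $[0,1]$, horizon $T$, and predictive information $V_T$, either oracle exceeds the conventional benchmark by at most $\sqrt{TV_T/2}$, regardless of $K$. This follows from a relative entropy inequality, which the future oracle attains with equality in explicit Markov chains that look i.i.d.\ to every agent. Consequently, for $V\ge\log K$, the minimax regret over stationary bandits with $V_T\le V$ has order $\min\{T,\sqrt{T(K+V)}\}$, whereas the known bound has order $\sqrt{KTV}$. For binary rewards and unrestricted predictive information, the largest long-run gain of the past oracle is exactly $0.38997\ldots$ per timestep with two actions, and is $1-(2+o(1))/K$ as $K$ grows. We also show that neither the regret nor the agent put forward in that framework is consistent in the framework's own sense, even along stationary bandits that converge to an i.i.d.\ bandit.
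\end{abstract}

\section{Introduction}

An agent in a bandit sees one reward per timestep. Liu, Kuang, and Van Roy \citep{liu2023definition} build their definition of stationarity on this fact, and prove that a bandit is stationary exactly when no agent can distinguish it from a bandit with exchangeable rewards. They also argue that regret should not be defined through a latent sequence of reward distributions. In its place, they consider oracles that see the past or the future rewards of all actions. Their regret analysis is expressed through the predictive information $V_T$, which measures how much the first $T$ reward vectors reveal about later ones.

These proposals refer to different observers. Stationarity constrains what can be seen one action at a time, while the oracles see entire reward vectors. When they discuss the consistency of their proposals, the authors of \citep{liu2023definition} confine themselves to exchangeable rewards, where the oracles gain nothing over the conventional benchmark. This leaves open how far the theory extends to the other bandits that the definition calls stationary.

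We find that consistency does not extend. We construct stationary bandits that converge to an i.i.d.\ bandit, and are indistinguishable from it, in which the proposed regret of every agent is nearly as large as possible. In a variant, the proposed agent, predictive sampling \citep{liu2022predictive}, earns almost nothing although a known action pays almost one.

The regret analysis, in contrast, can be strengthened, and we identify by how much. With $K$ actions and rewards in $[0,1]$, the bound of \citep{liu2022predictive}, which \citep{liu2023definition} generalizes, gives regret of order $\sqrt{KTV_T}$ against the future oracle. To our knowledge, this is the best existing guarantee in terms of $K$, $T$, and $V_T$. Related bounds on dynamic regret \citep{min2023,song2026} use the entropy of the optimal action sequence in place of $V_T$. All of them rest on the information ratio \citep{russo2016}, and in all of them $K$ multiplies the amount of information. We prove that, in a stationary bandit, the past and future oracles gain at most $\sqrt{TV_T/2}$ over the conventional benchmark, and we give examples showing that the constant cannot be reduced. For an information budget $V\ge\log K$, the minimax regret over stationary bandits then has order $\min\{T,\sqrt{T(K+V)}\}$. Stationarity thus turns the product $KV$ into the sum $K+V$, and no more.

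We then remove the information budget and consider binary rewards. Two coins can look fair and independent over time to anyone who observes one of them per timestep, while an observer of both pasts picks a winning coin with any long-run frequency below $0.88997\ldots$. No stationary bandit with two actions and binary rewards offers this observer a larger gain. With $K$ actions, the largest gain is $1-2/K+O(1/(K\log K))$ per timestep.

Our proofs draw on several earlier ideas. The examples use one-time pads \citep{shannon1949} to create variables that are determined by a vector but independent of each of its entries, a situation studied in \citep{rassouli2020}. The two-coin example encodes the next block in the pattern of losses in the current block, as in \citep{gossner2006}, and its converse is an entropy balance of the kind used in repeated games \citep{gossner2002}. The bound in terms of $V_T$ ends with the selection bias argument of \citep{russo2016bias,xu2017}. That argument does not apply directly, because it charges for the entire entropy of the oracle's action sequence, which can be far larger than $V_T$. We get around this by running the oracle on a resampled copy of the rewards.

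\section{Stationary Bandits Can Be Predictable}

We first fix notation. A \emph{bandit} with $K\ge2$ actions is a stochastic process $\{R_t\}_{t\in\N}$, which throughout this paper takes values in $[0,1]^K$. It is \emph{binary} if it takes values in $\{0,1\}^K$. At timestep $t$, a policy $\pi$ selects an action $A_t^\pi$ using the earlier actions, their rewards, and private randomness, and receives $R_{t,A_t^\pi}$. Our action index is shifted by one from that of \citep{liu2023definition}. We write $[n]=\{1,\dots,n\}$ and $R_{i:j}=(R_i,\dots,R_j)$. Logarithms are natural, $h$ is the binary entropy function, and $\kl(q\|p)$ is the relative entropy of $\mathrm{Bernoulli}(q)$ with respect to $\mathrm{Bernoulli}(p)$.

\begin{edefinition}[\textbf{Stationarity and Equivalence} \citep{liu2023definition}]
A bandit is \emph{stationary} if, for all $n$ and all actions $a_1,\dots,a_n$, the law of $(R_{t_1,a_1},\dots,R_{t_n,a_n})$ is the same for all choices of distinct timesteps $t_1,\dots,t_n$. Two bandits are \emph{equivalent} if every policy generates the same law of histories in both.
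\end{edefinition}

By \citep[Lemma~1]{liu2023definition}, two bandits are equivalent if and only if $(R_{1,a_1},\dots,R_{n,a_n})$ has the same law in both for every fixed action sequence. In particular, a bandit that is equivalent to an i.i.d.\ bandit is stationary.

In a stationary bandit, the rewards of each single action are exchangeable, so $\theta_a=\lim_n\frac1n\sum_{t\le n}R_{t,a}$ exists almost surely. The conventional benchmark is
\[
\BC(T)=T\,\E\Big[\max_a\theta_a\Big].
\]

\begin{edefinition}[\textbf{Regret and Predictive Information} \citep{liu2023definition,liu2022predictive}]
For a process $\chi=\{\chi_t\}_{t\in\N}$, let
\[
\Bench^\chi(T)=\sum_{t=1}^T\E\Big[\max_a\E[R_{t,a}\mid\chi_t]\Big],\qquad
\mathrm{Regret}^\chi(T;\pi)=\Bench^\chi(T)-\sum_{t=1}^T\E[R_{t,A^\pi_t}].
\]
The \emph{predictive information} of the rewards is $V_T=\sum_{t=1}^T\I(R_t;R_{t+1:\infty}\mid R_{1:t-1})$.
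\end{edefinition}

We use the superscript P for the \emph{past oracle} $\chi_t=R_{1:t-1}$, F for the \emph{future oracle} $\chi_t=R_{t+1:\infty}$, and PF for the oracle that sees both. A bandit is \emph{reversible} if it extends to a process indexed by $\Z$ whose law is invariant under shifts and under $t\mapsto-t$. For reversible bandits, \citep[Section~6]{liu2023definition} singles out the choice $\chi_t=R_{-\infty:t-1}$. By symmetry, its benchmark equals $\BF$.

A small example shows that these oracles can be useful in a stationary bandit.

\begin{example}[\textbf{Two Coins with a Hidden Parity}]
\label{ex:parity}
Let $S_0,S_1,\dots$ be independent fair bits, and let $R_{t,1}=S_{t-1}$ and $R_{t,2}=S_{t-1}\oplus S_t$.
\end{example}

Along any fixed action sequence, the rewards are independent fair bits (Lemma~\ref{lem:mask} in the Appendix). The bandit is therefore stationary, and every agent earns $1/2$ per timestep. Yet $R_{t,1}=R_{t-1,1}\oplus R_{t-1,2}$. From the second timestep on, the past oracle knows the reward of action $1$ and earns $3/4$.

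\section{Consequences for Regret and Agent Design}

Consider a sequence of bandits whose finite-dimensional distributions converge to those of a stationary bandit. In \citep[Definitions~6--8]{liu2023definition}, a notion of regret is \emph{consistent} if, along every such sequence and for every $T$, its benchmark converges to the conventional benchmark of the limit. An agent is consistent with Thompson sampling (TS) if its expected cumulative reward converges to that of TS in the limit.

The candidates offered there are regret with respect to $R_{-\infty:t-1}$ and predictive sampling (PS). At timestep $t$, PS draws $R_{t+1:\infty}$ from its posterior, and selects an action with the largest expected reward given the history and this draw. Both candidates agree with their conventional counterparts when rewards are exchangeable. The next example shows that this agreement does not yield consistency.

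\begin{example}[\textbf{A Reversible Bandit with a Long Lag}]
\label{ex:lag}
Fix integers $m\ge2$ and $k\ge1$, and $s\in[0,1)$. For $t\in\Z$, let the variables $X_t$ and $Y_t$ be independent and uniform on $\Z_m$, and let
\[
Z_t=X_{t-k}+X_{t+k}-Y_t.
\]
For each $i\in\Z_m$ there are three actions, which pay $\one\{X_t=i\}$, $\one\{Y_t=i\}$, and $\one\{Z_t=i\}$. One further \emph{safe} action always pays $s$. We denote this bandit by $R^{(k)}$. We denote by $R^{(\infty)}$ the i.i.d.\ bandit obtained when the $Z_t$ are instead drawn uniformly and independently of everything else.
\end{example}

\begin{restatable}{theorem}{thminconsistent}
\label{thm:inconsistent}
\textbf{\textup{(Inconsistency among Stationary Bandits).}}
Each bandit $R^{(k)}$ in Example~\ref{ex:lag} is reversible, stationary, and equivalent to $R^{(\infty)}$, and $R^{(k)}$ converges to $R^{(\infty)}$ as $k\to\infty$. For all $k,T\in\N$:
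\begin{enumerate}
\item the benchmark with respect to $R_{-\infty:t-1}$ equals $T$ in $R^{(k)}$, while the conventional benchmark of $R^{(\infty)}$ equals $T\max\{s,1/m\}$;
\item PS, run with the true law of $R^{(k)}$, has expected cumulative reward $T/m$, while TS has expected cumulative reward $T\max\{s,1/m\}$ in $R^{(\infty)}$.
\end{enumerate}
\end{restatable}

With $s=0$, an optimal agent is assigned regret $(1-1/m)T$. With $s=1-1/m$, PS earns $1/m$ per timestep and passes up a sure reward of $1-1/m$. This exploration is never repaid, since nothing an agent observes helps it predict a reward that it can later collect. All proofs are given in the Appendix.

\section{The Price of Predictive Information}

This section bounds the gain of an oracle in a stationary bandit, presents examples that attain the bound, and derives the minimax regret.

\subsection{A Bound That Does Not Depend on the Number of Actions}

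\begin{restatable}{theorem}{thmupper}
\label{thm:upper}
\textbf{\textup{(Oracle Gain in a Stationary Bandit).}}
Consider a stationary bandit with rewards in $[0,1]$, a horizon $T\in\N$, and $\chi\in\{\mathrm P,\mathrm F\}$. Let $p=\BC(T)/T$ and $q=\Bench^\chi(T)/T$. If $q\ge p$, then
\[
T\,\kl(q\|p)\le V_T.
\]
In all cases,
\[
\Bench^\chi(T)-\BC(T)\le\sqrt{TV_T/2}\qquad\text{and}\qquad\BPF(T)-\BC(T)\le\sqrt{2TV_T}.
\]
\end{restatable}

The theorem assumes neither reversibility nor shift invariance. For its proof, we resample $R_1,\dots,R_T$ in order, each from its conditional law given all the other reward vectors. The mutual information between the resulting copy and the original is exactly $V_T$. Moreover, the past of the copy predicts $R_t$ as well as the true past does. The past oracle can thus be imitated by someone who receives $V_T$ nats in advance and then commits to an action sequence. Stationarity controls the rewards along every fixed action sequence, so the number of such sequences plays no role.

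\subsection{Examples That Attain the Bound}

We add noise to Example~\ref{ex:parity} and allow for more actions.

\begin{example}[\textbf{A Markov Chain That Looks I.I.D.}]
\label{ex:markov}
Fix integers $1\le j<m$, let $p=j/m$, and let $q\in(p,1]$. Write $J=\{0,\dots,j-1\}\subset\Z_m$. For $t\in\Z$, let $S_t$ be uniform on $\Z_m$, and let $N_t$ be uniform on $J$ with probability $q$ and uniform on $\Z_m\setminus J$ otherwise. All these variables are independent. Set
\[
X_t=S_{t-1}+N_t,\qquad Y_t=S_t-X_t.
\]
For each $i\in\Z_m$, action $(X,i)$ pays $\one\{X_t-i\in J\}$ and action $(Y,i)$ pays $\one\{Y_t-i\in J\}$. This defines $R_t$ for $t\in\Z$. The \emph{forward bandit} is $\{R_t\}_{t\in\N}$, and the \emph{backward bandit} is $\{R_{-t}\}_{t\in\N}$.
\end{example}

\begin{restatable}{theorem}{thmtight}
\label{thm:tight}
\textbf{\textup{(Tightness).}}
Both bandits in Example~\ref{ex:markov} are stationary. In both, for all $T\in\N$, every policy has expected cumulative reward $\BC(T)=Tp$, and $V_T=T\,\kl(q\|p)$. The backward bandit has $\BF(T)=Tq$, and the forward bandit has $\BP(T)=p+(T-1)q$.
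\end{restatable}

Thus, for the future oracle, the first inequality of Theorem~\ref{thm:upper} is attained at every horizon, every rational $p\in(0,1)$, and every $q\in(p,1]$. For the past oracle, it is attained up to the contribution of the first timestep, at which there is no past to observe.

\begin{remark}[\textbf{Reversible Bandits}]
Requiring reversibility reduces the gain in these examples by at most half. Let a fair coin $D$ choose between the forward and backward bandits. The mixture is reversible and stationary, and every policy still earns $Tp$. It has $V_T\le T\,\kl(q\|p)+\log2$, because
\[
\I(R_t;R_{t+1:\infty}\mid R_{1:t-1})\le\I(R_t;D\mid R_{1:t-1})+\I(R_t;R_{t+1:\infty}\mid R_{1:t-1},D).
\]
The future oracle can read the sum $i$ of $X$ and $Y$ from the next reward vector and play $(X,i)$. This earns $q$ in the backward bandit and $p$ in the forward one, so every policy has regret at least $T(q-p)/2$.
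\end{remark}

\subsection{Minimax Regret}

\begin{definition}[\textbf{Minimax Regret over Stationary Bandits}]
Let $\Minimax^\chi(K,T,V)$ be the supremum of $\inf_\pi\mathrm{Regret}^\chi(T;\pi)$ over all stationary bandits with $K$ actions, rewards in $[0,1]$, and $V_T\le V$.
\end{definition}

\begin{restatable}{theorem}{thmminimax}
\label{thm:minimax}
\textbf{\textup{(Actions and Information Contribute Additively).}}
For $\chi\in\{\mathrm P,\mathrm F\}$, all $K,T\ge2$, and all $V\ge\log K$,
\[
\frac1{200}\min\Big\{T,\sqrt{KT}+\sqrt{VT}\Big\}\le\Minimax^\chi(K,T,V)\le\min\Big\{T,\sqrt{2KT}+\sqrt{VT/2}\Big\}.
\]
If $K\ge3$, $K/V\to0$, and $V/T\to0$, then $\Minimax^\chi(K,T,V)=(1+o(1))\sqrt{VT/2}$.
\end{restatable}

The lower bound applies to agents that know the law of the bandit. The policies used for the upper bound know neither this law nor $V$.

The upper bound fails without stationarity. Suppose that one uniformly random action pays $1$, the others pay $0$, and the paying action is redrawn every $K$ timesteps. If $K$ divides $T$, then $V_T=(T/K)\log K$. Either oracle earns at least $K-1$ per period, while an agent succeeds at the $i$th timestep of a period with probability at most $i/K$. The regret is therefore at least $(\frac12-\frac3{2K})T$, although $\sqrt{T(K+V_T)}=o(T)$ when $K$ and $T/K$ grow.

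\section{The Limits of Prediction with Binary Rewards}

We now drop the restriction on predictive information. With binary rewards, a different constraint appears: the few bits in each reward vector must pay the oracle, look random to the agent, and carry the secret that the oracle will need later.

\begin{definition}[\textbf{Largest Long-Run Gain}]
Let $c_K$ be the supremum, over all stationary binary bandits with $K$ actions, of
\[
\limsup_{T\to\infty}\frac{\BP(T)-\BC(T)}{T}.
\]
\end{definition}

Example~\ref{ex:parity} gives $c_2\ge1/4$. To do better, we make the two coins disagree most of the time, and store the next secret in a sparse pattern of flipped bits. Let $\delta_*=0.11002\ldots$ be the solution of $h(\delta_*)=\frac12\log2$ in $(0,1/2)$.

\begin{example}[\textbf{Two Coins with a Block Code}]
\label{ex:block}
Fix $\delta\in(\delta_*,1/2)$. There are $e^{2nh(\delta)-o(n)}$ words in $\{0,1\}^{2n}$ with at most $2n\delta$ ones. Hence, for large $n$, there is an injection $x\mapsto(\phi(x),\psi(x))$ from $\{0,1\}^n$ into this set, where $\phi(x),\psi(x)\in\{0,1\}^n$. Let $S_{-1},S_0,S_1,\dots$ be independent and uniform on $\{0,1\}^n$. Divide time into blocks of length $n$, numbered from $0$. The reward strings of actions $1$ and $2$ are
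\[
\begin{array}{lll}
S_{-1},&S_{-1}\oplus S_0&\text{in block }0,\\[2pt]
S_{b-1}\oplus\phi(S_b),\quad&(1,\dots,1)\oplus S_{b-1}\oplus\psi(S_b)\quad&\text{in block }b\ge1.
\end{array}
\]
\end{example}

Every agent sees independent fair bits, while the past oracle earns at least $1-\delta$ per timestep in the long run. This turns out to be optimal.

\begin{restatable}{theorem}{thmbinary}
\label{thm:binary}
\textbf{\textup{(Largest Gain of the Past Oracle with Binary Rewards).}}
We have
\[
c_2=\tfrac12-\delta_*=0.38997\ldots,
\]
and, for all $K\ge3$,
\[
1-\frac2K\le c_K\le1-\frac2K+\frac3{K\log K}.
\]
The upper bounds hold for $(\BP(T)-\BC(T))/T$ at every finite horizon $T$.
\end{restatable}

In the examples behind the lower bounds, all policies earn exactly the conventional benchmark, so these gains are regrets that no agent can avoid. For comparison, in any bandit with rewards in $[0,1]$, uniformly random actions incur regret at most $1-1/K$ per timestep against any oracle. For large $K$, assuming stationarity and binary rewards improves this trivial guarantee against the past oracle only to about $1-2/K$.

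\section{Conclusion}

A stationary bandit can contain dependence that is invisible to every agent and valuable to an oracle. This dependence makes the regret and the agent proposed in \citep{liu2023definition} inconsistent, but its value is limited. For rewards in $[0,1]$, the past and future oracles gain at most $\sqrt{TV_T/2}$, with the best possible constant, and the number of actions enters the minimax regret only through an additive term. We have not determined the best constant for the oracle that sees both past and future, which our results place between $1/\sqrt2$ and $\sqrt2$, nor the exact value of $c_K$ for a given $K\ge3$.

{\small
\begin{thebibliography}{99}

\bibitem{liu2023definition}
Y.~Liu, X.~Kuang, and B.~Van Roy. A definition of non-stationary bandits. arXiv:2302.12202, 2023.

\bibitem{liu2022predictive}
Y.~Liu, X.~Kuang, and B.~Van Roy. Non-stationary bandit learning via predictive sampling. arXiv:2205.01970, 2022.

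\bibitem{min2023}
S.~Min and D.~Russo. An information-theoretic analysis of nonstationary bandit learning. arXiv:2302.04452, 2023.

\bibitem{song2026}
Y.~Song, A.~Russo, and A.~Pacchiano. Future information-directed sampling for Bayesian nonstationary bandits. arXiv:2609.33981, 2026.

\bibitem{russo2016}
D.~Russo and B.~Van Roy. An information-theoretic analysis of Thompson sampling. \emph{Journal of Machine Learning Research}, 17, 2016.

\bibitem{shannon1949}
C.~E. Shannon. Communication theory of secrecy systems. \emph{Bell System Technical Journal}, 28, 1949.

\bibitem{rassouli2020}
B.~Rassouli, F.~E. Rosas, and D.~G\"und\"uz. Data disclosure under perfect sample privacy. \emph{IEEE Transactions on Information Forensics and Security}, 15, 2020.

\bibitem{gossner2006}
O.~Gossner, P.~Hern\'andez, and A.~Neyman. Optimal use of communication resources. \emph{Econometrica}, 74, 2006.

\bibitem{gossner2002}
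O.~Gossner and N.~Vieille. How to play with a biased coin? \emph{Games and Economic Behavior}, 41, 2002.

\bibitem{russo2016bias}
D.~Russo and J.~Zou. Controlling bias in adaptive data analysis using information theory. In \emph{AISTATS}, 2016.

\bibitem{xu2017}
A.~Xu and M.~Raginsky. Information-theoretic analysis of generalization capability of learning algorithms. In \emph{NeurIPS}, 2017.

\bibitem{han1978}
T.~S. Han. Nonnegative entropy measures of multivariate symmetric correlations. \emph{Information and Control}, 36, 1978.

\bibitem{austin2018}
T.~Austin. Multi-variate correlation and mixtures of product measures. arXiv:1809.10272, 2018.

\bibitem{hamze2004}
F.~Hamze and N.~de Freitas. From fields to trees. In \emph{UAI}, 2004.

\bibitem{lattimore2019}
T.~Lattimore and C.~Szepesv\'ari. An information-theoretic approach to minimax regret in partial monitoring. In \emph{COLT}, 2019. arXiv:1902.00470.

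\bibitem{auer2002}
P.~Auer, N.~Cesa-Bianchi, Y.~Freund, and R.~E. Schapire. The nonstochastic multiarmed bandit problem. \emph{SIAM Journal on Computing}, 32, 2002.

\end{thebibliography}
}

\appendix

\section{Organization of the Appendix}

\begin{itemize}
\item Section~\ref{app:inconsistent} analyzes Example~\ref{ex:lag} and proves Theorem~\ref{thm:inconsistent}.
\item Section~\ref{app:upper} develops the resampling argument and proves Theorem~\ref{thm:upper}.
\item Section~\ref{app:tight} analyzes Example~\ref{ex:markov} and proves Theorem~\ref{thm:tight}.
\item Section~\ref{app:minimax} combines the last two results to prove Theorem~\ref{thm:minimax}.
\item Section~\ref{app:binary} treats binary rewards and proves Theorem~\ref{thm:binary}.
\end{itemize}

\section{Proof of Theorem~\ref{thm:inconsistent}}
\label{app:inconsistent}

\thminconsistent*

\begin{proof}
The law of $\{(X_t,Y_t)\}_{t\in\Z}$ is invariant under shifts and reflection, and the formula for $Z_t$ commutes with both. Hence $R^{(k)}$ is reversible.

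A fixed action sequence reads at most one of $X_t,Y_t,Z_t$ at each timestep. Given the whole sequence $\{X_t\}_{t\in\Z}$, each of $Y_t$ and $Z_t$ is a bijective function of $Y_t$. The values of $Y$ and $Z$ that are read are therefore independent, uniform, and independent of $\{X_t\}_{t\in\Z}$. So all the values read are independent and uniform, as they are in $R^{(\infty)}$. This proves equivalence, and hence stationarity.

Let $k\ge n$. The variables $X_{k+1},\dots,X_{k+n}$ are uniform and independent of $(X_{1:n},X_{1-k:n-k},Y_{1:n})$. It follows that $Z_{1:n}$ is uniform and independent of $(X_{1:n},Y_{1:n})$. Thus $R^{(k)}_{1:n}$ and $R^{(\infty)}_{1:n}$ have the same law, which proves convergence.

The reward vector at timestep $t$ determines $(X_t,Y_t,Z_t)$, and
\[
X_t=Y_{t-k}+Z_{t-k}-X_{t-2k}=Y_{t+k}+Z_{t+k}-X_{t+2k}.
\]
So the infinite past, and also the future, identifies an action that pays $1$ at timestep $t$. In $R^{(\infty)}$, the safe action has mean $s$ and all others have mean $1/m$. This proves the first statement.

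The history and the draw made by PS have the same joint law as the history and the true future. Almost surely, then, the maximum computed by PS equals $1>s$, and PS does not select the safe action. By equivalence with $R^{(\infty)}$, a policy that never selects the safe action earns $1/m$ per timestep. In $R^{(\infty)}$ the reward distribution is known, so TS always selects an action of largest mean. This proves the second statement.
\end{proof}

\section{Proof of Theorem~\ref{thm:upper}}
\label{app:upper}

We need two lemmas. The first is the only place where the proof uses stationarity. Write $\theta=(\theta_a)_a$.

\begin{lemma}[\textbf{Conditional Moments}]
\label{lem:moments}
In a stationary bandit, for all distinct timesteps $t_1,\dots,t_n$ and all actions $a_1,\dots,a_n$,
\[
\E\Big[\prod_{i=1}^nR_{t_i,a_i}\,\Big|\,\theta\Big]=\prod_{i=1}^n\theta_{a_i}\qquad\text{almost surely.}
\]
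\end{lemma}

\begin{proof}
Fix further actions $b_1,\dots,b_\ell$, where $\ell\ge0$. By stationarity, the expected product of rewards of the actions $a_1,\dots,a_n,b_1,\dots,b_\ell$ at distinct timesteps is a number $M$ that does not depend on the timesteps. Replace any subset of the factors by the averages of the corresponding rewards over the timesteps in $[L]$, and expand the product. All but an $O(1/L)$ fraction of the terms involve distinct timesteps. Letting $L\to\infty$, bounded convergence gives
\[
\E\Big[\prod_iR_{t_i,a_i}\prod_j\theta_{b_j}\Big]=M=\E\Big[\prod_i\theta_{a_i}\prod_j\theta_{b_j}\Big].
\]
Thus $\prod_iR_{t_i,a_i}-\prod_i\theta_{a_i}$ is orthogonal to all polynomials in $\theta$. Since $\theta$ is bounded, these are dense among the square-integrable functions of $\theta$.
\end{proof}

The second lemma describes one sweep of a Gibbs sampler. Predictive information is a version of the dual total correlation \citep{han1978,austin2018}, and the mutual information between successive sweeps has been used to compare samplers \citep{hamze2004}. The identity linking the two is an application of the chain rule, and we claim no novelty for it.

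\begin{lemma}[\textbf{Resampling}]
\label{lem:sweep}
For any bandit and any $T\in\N$, there are random vectors $\tilde R_1,\dots,\tilde R_T$, on an extension of the probability space, such that
\begin{enumerate}
\item for each $t\in\{0,\dots,T\}$, the sequence $(\tilde R_{1:t},R_{t+1:\infty})$ has the law of $R_{1:\infty}$;
\item $\I(\tilde R_{1:T};R_{1:\infty})=V_T$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\kappa_t$ be a regular conditional law of $R_t$ given $(R_{1:t-1},R_{t+1:\infty})$. For $t=1,\dots,T$ in turn, use fresh randomness to draw
\[
\tilde R_t\sim\kappa_t(\,\cdot\mid\tilde R_{1:t-1},R_{t+1:\infty}).
\]
Each step redraws one coordinate from its conditional law and so preserves the joint law. This gives the first statement by induction. For the second,
\[
\I(\tilde R_{1:T};R_{1:\infty})
=\sum_{t=1}^T\I(\tilde R_t;R_{1:\infty}\mid\tilde R_{1:t-1})
=\sum_{t=1}^T\I(\tilde R_t;R_{t+1:\infty}\mid\tilde R_{1:t-1})
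=V_T,
\]
where the first equality is the chain rule, the second holds because $\tilde R_t$ is independent of $R_{1:t}$ given $(\tilde R_{1:t-1},R_{t+1:\infty})$, and the third follows from the first statement.
\end{proof}

\thmupper*

\begin{proof}
We may assume that $V_T<\infty$. Let $u_t$ be a measurable map for which $u_t(\chi_t)$ maximizes $\E[R_{t,a}\mid\chi_t]$ over $a$, so that $Tq=\sum_t\E[R_{t,u_t(\chi_t)}]$. Take $\tilde R_{1:T}$ from Lemma~\ref{lem:sweep}, and define reward vectors $W_t$ and actions $U_t$ by
\[
\begin{array}{lll}
W_t=R_t,\quad&U_t=u_t(\tilde R_{1:t-1})\quad&\text{if }\chi=\mathrm P,\\[2pt]
W_t=\tilde R_t,&U_t=u_t(R_{t+1:\infty})&\text{if }\chi=\mathrm F.
\end{array}
\]
In both cases, the first statement of Lemma~\ref{lem:sweep} gives
\begin{equation}
\sum_{t=1}^T\E[W_{t,U_t}]=Tq.\label{eq:value}
\end{equation}
Since $\theta$ is a function of $R_{T+1:\infty}$, the same statement shows that $(W_{1:T},\theta)$ has the law of $(R_{1:T},\theta)$. Also, one of $U_{1:T}$ and $W_{1:T}$ is a function of $\tilde R_{1:T}$, and the other is a function of $R_{1:\infty}$. Therefore
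\begin{equation}
\I(U_{1:T};W_{1:T}\mid\theta)\le\I(\tilde R_{1:T};R_{1:\infty}\mid\theta)\le\I(\tilde R_{1:T};R_{1:\infty})=V_T,\label{eq:info}
\end{equation}
where the second inequality holds because $\theta$ is a function of $R_{1:\infty}$.

Let $\eta\ge0$ and $\theta_*=\max_a\theta_a$. For $x\in[0,1]$, we have $e^{\eta x}\le1+(e^\eta-1)x$. Expanding the product of these bounds and applying Lemma~\ref{lem:moments} to each term, we get, for every fixed action sequence $a_{1:T}$,
\begin{equation}
\E\Big[e^{\eta\sum_tW_{t,a_t}}\,\Big|\,\theta\Big]\le\prod_{t=1}^T\big(1+(e^\eta-1)\theta_{a_t}\big)\le\big(1+(e^\eta-1)\theta_*\big)^T.\label{eq:mgf}
\end{equation}

The Donsker--Varadhan inequality states that $\E_P[f]\le\mathrm{KL}(P\|Q)+\log\E_Q[e^f]$ for bounded $f$. Given $\theta$, apply it with $P$ the joint law of $(U_{1:T},W_{1:T})$, with $Q$ the product of its two marginals, and with $f=\eta\sum_tW_{t,U_t}$. Under $Q$ the actions are independent of the rewards, so \eqref{eq:mgf} bounds $\E_Q[e^f]$. Averaging over $\theta$ and using \eqref{eq:value}, \eqref{eq:info}, and Jensen's inequality,
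\[
\eta Tq\le V_T+T\,\E\log\big(1+(e^\eta-1)\theta_*\big)\le V_T+T\log\big(1+(e^\eta-1)p\big).
\]
For $q\ge p$, the supremum of $\eta q-\log(1+(e^\eta-1)p)$ over $\eta\ge0$ is $\kl(q\|p)$. This proves the first claim. Pinsker's inequality $\kl(q\|p)\ge2(q-p)^2$ then gives $T(q-p)\le\sqrt{TV_T/2}$, which is trivial when $q<p$.

Finally, since rewards lie in $[0,1]$, the difference
\[
\max_a\E[R_{t,a}\mid R_{1:t-1},R_{t+1:\infty}]-\max_a\E[R_{t,a}\mid R_{1:t-1}]
\]
is at most the total variation distance between the two conditional laws of $R_t$. By the Pinsker, Jensen, and Cauchy--Schwarz inequalities,
\begin{equation}
\BPF(T)-\BP(T)\le\sum_{t=1}^T\sqrt{\tfrac12\I(R_t;R_{t+1:\infty}\mid R_{1:t-1})}\le\sqrt{TV_T/2}.\label{eq:twosided}
\end{equation}
Adding the bound for the past oracle proves the last claim.
\end{proof}

\section{Proof of Theorem~\ref{thm:tight}}
\label{app:tight}

The following lemma establishes stationarity in Examples~\ref{ex:parity}, \ref{ex:markov}, and~\ref{ex:block}.

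\begin{lemma}[\textbf{Chained One-Time Pads}]
\label{lem:mask}
Let $S_0,\dots,S_n$ be independent and uniform on a finite abelian group $G$. For $i\in[n]$, let $W_i=\epsilon_iS_{i-1}+f_i(S_i)$, where $\epsilon_i\in\{-1,1\}$ and $f_i:G\to G$ are fixed. Then $W_1,\dots,W_n$ are independent and uniform on $G$.
\end{lemma}

\begin{proof}
We can recover $S_{i-1}$ from $(W_i,S_i)$. Hence the map $(S_0,\dots,S_n)\mapsto(W_1,\dots,W_n,S_n)$ is a bijection of $G^{n+1}$, and it preserves the uniform law.
\end{proof}

\thmtight*

\begin{proof}
Given $\{N_t\}_{t\in\Z}$, both $X_t=S_{t-1}+N_t$ and $Y_t=-S_{t-1}+(S_t-N_t)$ have the form required by Lemma~\ref{lem:mask}. Any fixed choice of one of them per timestep therefore yields independent uniform variables. So, in both bandits, every fixed action sequence yields independent $\mathrm{Bernoulli}(p)$ rewards. Both are thus equivalent to an i.i.d.\ bandit in which all actions have mean $p$. This gives stationarity, the reward of every policy, and $\BC(T)=Tp$.

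The $m$ translates of $J$ are distinct, so $R_t$ is in bijection with $(X_t,Y_t)$, and hence with $(X_t,S_t)$. Since $(N_t,S_t)$ is independent of $R_{-\infty:t-1}$, the process $\{R_t\}_{t\in\Z}$ is a Markov chain, and
\[
\I(R_{t-1};R_t)=2\log m-\big(\Ent(N_t)+\log m\big)=q\log\frac{qm}{j}+(1-q)\log\frac{(1-q)m}{m-j}=\kl(q\|p).
\]
Moreover, $R_t$ is a function of $(S_{t-1},N_t,S_t)$, so $R_{t-1}$ and $R_{t+1}$ are independent. For $t\ge2$, the Markov property gives
\[
\I(R_t;R_{t+1:\infty}\mid R_{1:t-1})=\Ent(R_{t+1}\mid R_{t-1})-\Ent(R_{t+1}\mid R_t)=\I(R_t;R_{t+1})=\kl(q\|p).
\]
For $t=1$, the left side is $\I(R_1;R_2)=\kl(q\|p)$. The reversed process is also Markov, with the same mutual information at lag one and independence at lag two. Hence $V_T=T\,\kl(q\|p)$ in both bandits.

Now condition on $R_{t-1}$, which determines $S_{t-1}$. Action $(X,S_{t-1})$ pays $\one\{N_t\in J\}$ and has mean $q$. No action $(X,i)$ has a larger mean, because $J$ consists of the $j$ most likely values of $N_t$. Every action $(Y,i)$ has mean $p$, because $S_t$ is uniform and independent of $(R_{t-1},X_t)$. By the Markov property, the past oracle in the forward bandit earns $q$ at each $t\ge2$, and it earns $p$ at $t=1$. The future oracle in the backward bandit predicts $R_{-t}$ from $R_{-\infty:-t-1}$, and so earns $q$ at every timestep.
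\end{proof}

\section{Proof of Theorem~\ref{thm:minimax}}
\label{app:minimax}

We use two published results.
\begin{itemize}
\item[(A)] \citep[Theorem~6]{lattimore2019} The minimax regret of the adversarial bandit is at most $\sqrt{2KT}$. That is, for each $\epsilon>0$, there is a policy such that $\max_a\sum_tr_{t,a}-\E\sum_tr_{t,A_t}\le\sqrt{2KT}+\epsilon$ for every fixed table $r\in[0,1]^{T\times K}$.
\item[(B)] \citep[proof of Theorem~5.1]{auer2002} Let $A^*$ be a uniformly random action. Given $A^*$, let all rewards be independent Bernoulli variables, with mean $\frac12+\frac14\min\{1,\sqrt{K/T}\}$ for $A^*$ and $\frac12$ for the other actions. Then the expected cumulative reward of every policy is at most $\BC(T)-\frac1{20}\min\{T,\sqrt{KT}\}$.
\end{itemize}

\thmminimax*

\begin{proof}
Write $M=\Minimax^\chi(K,T,V)$, $\alpha=\min\{T,\sqrt{KT}\}$, and $\beta=\min\{T,\sqrt{VT}\}$.

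\begin{enumerate}
\item \emph{Upper bound.} By Lemma~\ref{lem:moments} and Jensen's inequality given $\theta$, every stationary bandit satisfies $\E[\max_a\sum_{t\le T}R_{t,a}]\ge\BC(T)$. The policy in (A) therefore earns at least $\BC(T)-\sqrt{2KT}-\epsilon$. Theorem~\ref{thm:upper} now gives $M\le\sqrt{2KT}+\sqrt{VT/2}$. The bound $M\le T$ is trivial.

\item \emph{Lower bound in terms of $V$.} Take Example~\ref{ex:markov} with $m=2$, $j=1$, and $q=\frac12+\delta$. Use the forward bandit if $\chi=\mathrm P$ and the backward bandit if $\chi=\mathrm F$. If $K=2$, keep only the actions $(X,0)$ and $(Y,0)$. If $K\ge3$, keep $(X,1)$ as well, and duplicate actions until there are $K$. The reward vector still determines $(X_t,Y_t)$, so $V_T=T\,\kl(\frac12+\delta\|\frac12)$, and every policy still earns $T/2$.

At every timestep, except possibly the first, the oracle knows which of $(X,0)$ and $(X,1)$ has conditional mean $\frac12+\delta$. If $K\ge3$, it can play that action. If $K=2$, that action is available with probability $\frac12$, and otherwise $(Y,0)$ earns $\frac12$. The regret of every policy is thus at least $(T-1)\delta$ if $K\ge3$, and at least $(T-1)\delta/2$ if $K=2$.

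Choose $\delta=\beta/(2T)\in(0,\frac12]$. Since $\kl(\frac12+\delta\|\frac12)\le4\delta^2$, we have $V_T\le V$. Since $T\ge2$, we obtain $M\ge T\delta/4=\beta/8$.

\item \emph{Lower bound in terms of $K$.} The bandit in (B) is stationary. Its reward vectors are independent given $A^*$, so
\[
V_T\le\sum_{t=1}^T\I(R_t;A^*\mid R_{1:t-1})\le\log K\le V.
\]
The future determines $\theta$, so $\BPF(T)\ge\BF(T)\ge\BC(T)$. Inequality \eqref{eq:twosided} and the trivial bound $\BP(T)\ge\BC(T)-T$ then give $\BP(T)\ge\BC(T)-\beta$. By (B), $M\ge\alpha/20-\beta$ for both oracles.

Together with $\beta\le8M$, this yields $\alpha+\beta\le20M+21\beta\le188M$. The stated lower bound follows, since $\alpha+\beta\ge\min\{T,\sqrt{KT}+\sqrt{VT}\}$.

\item \emph{The leading constant.} Suppose that $K\ge3$, $K/V\to0$, and $V/T\to0$, so that $T\to\infty$. In step 2, choose $\delta$ to solve $\kl(\frac12+\delta\|\frac12)=V/T$ instead. Then $\delta=(1+o(1))\sqrt{V/(2T)}$, and $M\ge(T-1)\delta=(1+o(1))\sqrt{VT/2}$. This matches step 1, because $\sqrt{2KT}=o(\sqrt{VT})$.\qedhere
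\end{enumerate}
\end{proof}

\section{Proof of Theorem~\ref{thm:binary}}
\label{app:binary}

We begin by showing that, for a given covariance, two bits share the least information when both are fair. For $|c|\le\frac14$, let $g(c)=\log2-h(\frac12-2c)$. This function is convex, with $g(0)=g'(0)=0$ and $g''(c)=16/(1-16c^2)$.

\begin{lemma}[\textbf{Information and Covariance}]
\label{lem:cov}
If $B$ and $B'$ take values in $\{0,1\}$ and have covariance $c$, then $\I(B;B')\ge g(c)$.
\end{lemma}

\begin{proof}
We may assume that $c\ne0$, so that neither variable is constant. For $s$ between $0$ and $c$, consider the joint law
\[
P_{ij}=\Prob(B=i)\,\Prob(B'=j)+(-1)^{i+j}s,
\]
and let $f(s)$ be its mutual information. The marginals do not depend on $s$, all entries are positive for $s\ne c$, and $f(c)=\I(B;B')$. Differentiation gives $f(0)=f'(0)=0$ and $f''(s)=\sum_{i,j}1/P_{ij}$.

Let $x=\sqrt{P_{00}P_{11}}$, $y=\sqrt{P_{01}P_{10}}$, and $\sigma=x+y$. Then $x^2-y^2=s$, and hence $4xy=\sigma^2-s^2/\sigma^2$. The inequality of arithmetic and geometric means gives $\sigma\le\frac12$ and
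\[
f''(s)\ge\frac2x+\frac2y=\frac{8}{\sigma-s^2/\sigma^3}\ge\frac{8}{\frac12-8s^2}=g''(s).
\]
Integrating twice and using continuity at $c$, we get $f(c)\ge g(c)$.
\end{proof}

\thmbinary*

\begin{proof}
We prove the two lower bounds and then the two upper bounds.

\begin{enumerate}
\item \emph{Lower bound for $K=2$.} Consider Example~\ref{ex:block}. Along a fixed action sequence, the string observed in block $b\ge0$ equals $S_{b-1}\oplus f_b(S_b)$ for a fixed function $f_b$. By Lemma~\ref{lem:mask}, all observed rewards are independent fair bits. So the bandit is stationary, with $\BC(T)=T/2$.

Block $0$ determines $S_0$. For $b\ge1$, block $b$ and $S_{b-1}$ determine $(\phi(S_b),\psi(S_b))$, and hence $S_b$. The past oracle thus knows $S_{b-1}$ when block $b\ge1$ begins. At position $i$ of that block, it can play action $1$ if the $i$th bit of $S_{b-1}$ is $1$, and action $2$ otherwise. It then receives $1-\phi_i(S_b)$ or $1-\psi_i(S_b)$, respectively. Since $S_{b-1}$ is uniform and independent of $S_b$, the expected number of zero rewards in the block is
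\[
\frac12\sum_{i=1}^n\E\big[\phi_i(S_b)+\psi_i(S_b)\big]\le n\delta.
\]
Hence $c_2\ge\frac12-\delta$. Now let $\delta$ decrease to $\delta_*$.

\item \emph{Lower bound for $K\ge3$.} Take the forward bandit of Example~\ref{ex:markov} with $m=\lceil K/2\rceil$, $j=1$, and $q=1$. If $K$ is odd, delete one action $(Y,i)$. The remaining rewards still determine $(X_t,Y_t)$, and all actions $(X,i)$ remain available. As in Theorem~\ref{thm:tight}, the past oracle earns $1$ at every $t\ge2$, while $\BC(T)=T/m$. So $c_K\ge1-1/m\ge1-2/K$.

\item \emph{Reduction to known means.} Consider any stationary binary bandit and any $T$. Let $U_t=u_t(R_{1:t-1})$ be the action of the past oracle. The law of a binary vector is determined by the expected products of its entries. Therefore, by Lemma~\ref{lem:moments}, for almost every $\theta$ and every fixed action sequence, the rewards $R_{t,a_t}$ are conditionally independent with laws $\mathrm{Bernoulli}(\theta_{a_t})$.

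For the rest of the proof, we fix such a $\theta$ and work under the conditional law, keeping the maps $u_t$ unchanged. Let
\[
p=\max_a\theta_a,\qquad q=\frac1T\sum_{t=1}^T\E[R_{t,U_t}].
\]
It suffices to bound $q-p$, since its average over $\theta$ is $(\BP(T)-\BC(T))/T$.

\item \emph{Upper bound for $K=2$.} The rewards of action $1$ are i.i.d., and $U_t$ is a function of $R_{1:t-1}$. Therefore
\[
Th(\theta_1)\le\Ent(R_{1:T})\le\sum_{t=1}^T\sum_{a=1}^2\Ent(R_{t,a}\mid U_t)=Th(\theta_1)+Th(\theta_2)-\sum_{t,a}\I(U_t;R_{t,a}),
\]
and so $\sum_{t,a}\I(U_t;R_{t,a})\le T\log2$. Let $\gamma_{t,a}$ be the covariance of $\one\{U_t=a\}$ and $R_{t,a}$, and let $\bar\gamma$ be the average of these $2T$ numbers. Lemma~\ref{lem:cov} and the convexity of $g$ give $g(\bar\gamma)\le\frac12\log2$. This means that $h(\frac12-2\bar\gamma)\ge h(\delta_*)$, and hence $2\bar\gamma\le\frac12-\delta_*$. Finally,
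\[
q=\frac1T\sum_{t,a}\big(\Prob(U_t=a)\,\theta_a+\gamma_{t,a}\big)\le p+2\bar\gamma\le p+\tfrac12-\delta_*.
\]

\item \emph{Upper bound for $K\ge3$.} If $p=0$, then $q=0$. If $p\ge2/K$, then $q-p\le1-2/K$. So assume that $0<p<2/K$.

Fix a reward table $r_{1:T}$, and let $a_t=u_t(r_{1:t-1})$. This is a fixed action sequence, so
\[
\Prob(R_{1:T}=r_{1:T})\le\Prob\big(R_{t,a_t}=r_{t,a_t}\text{ for all }t\in[T]\big)\le p^{\sum_tr_{t,a_t}}.
\]
Taking logarithms and averaging over the law of $R_{1:T}$,
\begin{equation}
\frac1T\Ent(R_{1:T})\ge q\log\frac1p\ge q\log K-\log2.\label{eq:entlower}
\end{equation}

Given $R_{1:t-1}$, the vector $R_t$ is determined by the bit $R_{t,U_t}$ and the $K$ bits $R_{t,a}\one\{U_t\ne a\}$. Let $\rho_{t,a}$ be the means of the latter bits, and let
\[
s=\frac1T\sum_{t,a}\rho_{t,a}=\sum_a\theta_a-q\le Kp-q.
\]
Then
\begin{equation}
\frac1T\Ent(R_{1:T})\le\log2+\frac1T\sum_{t,a}h(\rho_{t,a})\le\log2+Kh(s/K)\le\log2+1+(Kp-q)\log K,\label{eq:entupper}
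\end{equation}
where the second inequality uses the concavity of $h$, and the third uses $h(x)\le x\log(e/x)$ and $s\log(e/s)\le1$.

Since $1+2\log2<3$, inequalities \eqref{eq:entlower} and \eqref{eq:entupper} give $Kp\ge2q-3/\log K$. We conclude that
\[
q-p\le q\Big(1-\frac2K\Big)+\frac3{K\log K}\le1-\frac2K+\frac3{K\log K}.\qedhere
\]
\end{enumerate}
\end{proof}

\end{document}
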